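# The drift of the Hamiltonian in continuous-discrete optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

An autonomous control system is considered whose state makes $r$ controlled jumps of size $O(1/r)$ at fixed, equally spaced times. We ask how nearly the maximized Hamiltonian is conserved along solutions of the continuous-discrete maximum principle, assuming that the adjoint function is bounded and that the right-hand sides are bounded with bounded Lipschitz derivatives. The expected error $O(1/r)$ turns out to be false. The drift is at most $(\pi AB+o(1))/\log r$, uniformly in the dimension, where $A$ and $B$ are the root mean square speeds of the state and the adjoint. Examples whose dimension grows with $r$ show that both the logarithm and the constant $\pi$ are sharp. In a fixed dimension $n\ge4$ the worst drift lies between constant multiples of $r^{-1/(n-2)}$ and $r^{-1/(12n+5)}$. The examples have quadratic data, convex jump sets, one inactive terminal constraint, a unique optimal solution and a unique normalized multiplier.

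## 1 Introduction

A system may be steered both by an ordinary control and by discrete controls that make the state jump. If the data do not depend on time and the jumps are small and frequent, it has the form

$$\dot x=f(x,u(t)),\quad t\ne\tau_k,\qquad u(t)\in\Omega, \tag{1.1}$$

$$\Delta x|_{\tau_k}=x(\tau_k^+)-x(\tau_k)=hF(x(\tau_k),z_k),\qquad z_k\in Z,\quad k=1,\dots,r. \tag{1.2}$$

Here $x\in\mathbb R^n$, $r\ge2$, $h=1/r$, $\tau_k=kh$, and the time interval is $[0,T_1]$ with $T_1=\tau_{r+1}$.

Holmåker [6] proved a maximum principle for continuous-discrete systems with convex jump sets. When the jump times may vary, his conditions include an equation for the maximized Hamiltonian [6, Theorem 4], which for autonomous problems is a conservation law. When the times are fixed there is no such statement [6, Theorem 3].

For large $r$, however, (1.1)–(1.2) is close to the system $\dot x=f(x,u)+F(x,z)$, along whose extremals the function

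$$M(x,\eta)=\sup_{u\in\Omega}\eta f(x,u)+\sup_{z\in Z}\eta F(x,z) \tag{1.3}$$

is constant. One therefore expects that the theorem for fixed times can be improved by an approximate conservation law. With $\eta(\cdot)$ the adjoint function, put

$$M_k=M(x(\tau_k),\eta(\tau_k^+)),\qquad D=\max_{1\le j,k\le r}|M_k-M_j|.$$

We call $D$ the *drift*. If both terms in (1.3) are smooth, the extremals are orbits of a first order integration scheme and $D=O(1/r)$. But a supremum of smooth functions is in general only Lipschitz continuous.

In this paper we determine what can be said about $D$ from bounds on $\eta$ and on $f$, $F$ and their derivatives. Section 2 recalls the necessary conditions and derives an inequality that holds along every extremal. Section 3 constructs problems in which $M_k$ follows a prescribed profile along the unique optimal solution. Section 4 contains the main result, the estimate

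$$D\le\frac{\pi AB+o(1)}{\log r}$$

together with examples, in growing dimension, where asymptotic equality holds. In Section 5 we show that in dimension $n$ the worst drift is a power of $1/r$ with exponent between $1/(12n+5)$ and $1/(n-2)$. The exact exponent is not determined. The examples use an inactive terminal constraint, which makes a strict local minimum global. Section 6 shows that some such device is necessary: global solutions of problems with a free right endpoint have drift $O(1/r)$.

That the Hamiltonian can jump at fixed sampling times, but not at optimal ones, is discussed in [3]. Symplectic schemes in optimal control are studied in [4] by backward error analysis and in [10] with regard to the optimal value, and [7] treats the maximum condition for nonconvex discrete approximations. We know of no earlier determination of the worst drift.

The closest results come from game theory. If $f(x,u)=u$ and each jump adds $hz\cdot x$ to a payoff, the extremal equations describe fictitious play with alternating moves, and $M$ is a multiple of the duality gap. Robinson [9] and Shapiro [11] bound this gap with an exponent that depends on the number of pure strategies. Section 5.2 uses their idea of cutting time into blocks, with a volume in place of the number of strategies. Daskalakis and Pan [5] obtained the slow rate $t^{-1/n}$ in an $n\times n$ game and note that it persists for alternating moves. Polynomially slow rates for extremals are thus implicit in [5], but that construction relies on ties and does not concern optimality. Further lower bounds for simultaneous moves are given in [12] and [1]. Our construction is of a different kind and has no ties.

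## 2 Extremals of a system with frequent jumps

Let $\Omega$ be a compact subset of a Euclidean space, and let $f$ and $\frac{\partial f}{\partial x}$ be continuous. Let $F(\cdot,z)$ be continuously differentiable for each $z$, and let $F(x,Z)$ be convex for each $x$. Controls $u(\cdot)$ are measurable, and solutions are continuous from the left. We minimize $g_0$ subject to $g_i=0$ for $1\le i\le p$ and $g_i\le0$ for $-q\le i\le-1$, where the $g_i$ are $C^1$ functions of $(x(0),x(T_1))$. In this setting [6, Theorem 3] reads as follows.

**Theorem 1.** *For an optimal solution there are numbers $\lambda_i$, not all zero, with $\lambda_i\le0$ for $i\le0$ and $\lambda_ig_i=0$ for $i<0$, and a piecewise absolutely continuous row vector function $\eta$ such that*

$$\dot\eta=-\eta\frac{\partial f}{\partial x}(x,u)\ \text{ a.e.},\qquad \Delta\eta|_{\tau_k}=-h\,\eta(\tau_k^+)\frac{\partial F}{\partial x}(x(\tau_k),z_k), \tag{2.1}$$

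$$\eta(t)f(x(t),u(t))=\max_{u\in\Omega}\eta(t)f(x(t),u)\ \text{ a.e.}, \tag{2.2}$$

$$\eta(\tau_k^+)F(x(\tau_k),z_k)=\max_{z\in Z}\eta(\tau_k^+)F(x(\tau_k),z), \tag{2.3}$$

*and $(-\eta(0),\eta(T_1))$ is the gradient of $\sum\lambda_ig_i$ at $(x(0),x(T_1))$.*

Any solution of (1.1)–(1.2) and (2.1)–(2.3) is called an *extremal*. We use Euclidean norms and the corresponding operator norms.

**Assumption 1.** There are a number $L\ge1$ and a convex set $U$, containing all points within distance 1 of the trajectory, such that

(i) $f$, $F$, $\frac{\partial f}{\partial x}$ and $\frac{\partial F}{\partial x}$ have norms at most $L$ for $x\in U$, $u\in\Omega$, $z\in Z$;

(ii) $\frac{\partial f}{\partial x}$ and $\frac{\partial F}{\partial x}$ are $L$-Lipschitz in $x$ on $U$;

(iii) $|\eta(t)|\le L$ for all $t$.

The letter $C$ denotes constants that depend only on $L$. In particular they do not depend on $n$ or $r$.

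Given an extremal, let $\zeta=(\bar x,\bar\eta):[0,1]\to\mathbb R^{2n}$ be the piecewise linear function with $\zeta(\tau_k)=(x(\tau_k^+),\eta(\tau_k^+))$ for $0\le k\le r$. Put

$$a=\dot{\bar x},\qquad b=-\dot{\bar\eta},\qquad v=(b,a),\qquad E(t)=M(\zeta(t)),$$

using either one-sided derivative at the nodes. The speeds mentioned above are

$$A=\|a\|_{L^2(0,1)},\qquad B=\|b\|_{L^2(0,1)}.$$

Note that $\dot\zeta=Sv$, where $S(b,a)=(a,-b)$ is a skew-symmetric isometry.

**Lemma 1.** *Under Assumption 1 we have $|v|\le C$ and $|E(\tau_k)-M_k|\le Ch$, the function $E$ is $C$-Lipschitz, and*

$$E(t)-E(s)\ge v(s)\cdot(\zeta(t)-\zeta(s))-C(h+|t-s|^2)\quad\text{for all }s,t\in[0,1]. \tag{2.4}$$

*Proof.* On the convex set $U\times\{|\eta|\le L\}$ the functions $\eta f(x,u)$ and $\eta F(x,z)$, and their gradients with respect to $(x,\eta)$, are $C$-Lipschitz. Hence both suprema in (1.3) are $C$-Lipschitz.

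On $(\tau_{k-1},\tau_k)$ we have

$$a=\frac1h\int_{\tau_{k-1}}^{\tau_k}f(x,u)\,dt+F(x(\tau_k),z_k),\qquad
b=\frac1h\int_{\tau_{k-1}}^{\tau_k}\eta\frac{\partial f}{\partial x}(x,u)\,dt+\eta(\tau_k^+)\frac{\partial F}{\partial x}(x(\tau_k),z_k).$$

If $s\in[\tau_{k-1},\tau_k]$, then the point $(x(\tau_k),\eta(\tau_k^+))$ and the points $(x(t),\eta(t))$, $\tau_{k-1}<t\le\tau_k$, are within $Ch$ of $\zeta(s)$. The first three assertions follow.

Define, for independent variables $x$ and $\eta$,

$$\Theta_k(x,\eta)=\frac1h\int_{\tau_{k-1}}^{\tau_k}\eta f(x,u(t))\,dt+\eta F(x,z_k).$$

Then $\Theta_k\le M$, while $\Theta_k(\zeta(s))\ge E(s)-Ch$ by (2.2)–(2.3). The formulas for $a$ and $b$ give $|\nabla\Theta_k(\zeta(s))-v(s)|\le Ch$. Since $\nabla\Theta_k$ is $C$-Lipschitz, (2.4) follows from $E(t)\ge\Theta_k(\zeta(t))$ and Taylor's formula at $\zeta(s)$. ∎

## 3 Problems with a prescribed Hamiltonian

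We start from an orbit of $m$ discrete harmonic oscillators and use the tangent planes of their energy, one at each point of the orbit, as the available jumps. Each plane can be raised slightly without overtaking the others at their points of contact. This changes the Hamiltonian but not the motion of the oscillators.

Suppose that $\xi_1,\dots,\xi_m\in[h,1]$, $\sigma_1,\dots,\sigma_m>0$ and $\alpha,\gamma\in(0,1]$ satisfy $\sum\sigma_i^2\le2$ and

$$\sum_{i=1}^m\sigma_i^2\Big(1-\frac{\xi_i}2\Big)\frac{1-\cos l\xi_i}{\xi_i}+\alpha^2hl^2>\gamma l,\qquad l=1,\dots,r. \tag{3.1}$$

Let $\varphi$ be any 1-Lipschitz function on $[0,1]$ with $\varphi(0)=0$.

Put $\nu_i=\frac2h\sin\frac{\xi_i}2$, so that $\frac{23}{24}\xi_i\le h\nu_i\le\xi_i$. Define vectors $X_k,P_k,a_k,b_k\in\mathbb R^m$ by

$$X_{k,i}=\frac{\sigma_i}{\nu_i}\cos\big((k-r-\tfrac12)\xi_i\big),\qquad P_{k,i}=-\frac{\sigma_i}{\nu_i}\sin\big((k-r)\xi_i\big),$$

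$$a_{k,i}=\nu_iP_{k,i},\qquad b_{k,i}=\nu_iX_{k,i}.$$

Then $|a_k|,|b_k|\le\sqrt2$ and

$$X_{k+1}-X_k=ha_k,\qquad P_k-P_{k-1}=-hb_k,\qquad P_r=0. \tag{3.2}$$

Let

$$Q(X,P)=\tfrac12\sum_i\nu_i(X_i^2+P_i^2),\qquad Q_k=Q(X_k,P_k),\qquad \bar Q=\tfrac12\sum_i\sigma_i^2/\nu_i.$$

The identity $\cos^2(\psi-\frac\xi2)+\sin^2\psi=1+\sin\frac\xi2\,\sin(2\psi-\frac\xi2)$ gives

$$|Q_k-\bar Q|\le\frac h2,\qquad |a_k|^2+|b_k|^2\le\sum_i\sigma_i^2\Big(1+\frac{\xi_i}2\Big). \tag{3.3}$$

With $l=|k-j|$ and $\psi_i=(\frac{k+j}2-r)\xi_i$, the same identity at $\psi_i+\frac\pi2$ gives

$$\begin{aligned}Q(X_k-X_j,P_k-P_j)&=\sum_i\frac{\sigma_i^2}{\nu_i}(1-\cos l\xi_i)\Big[\sin^2\Big(\psi_i-\frac{\xi_i}2\Big)+\cos^2\psi_i\Big]\\&\ge h\sum_i\sigma_i^2\Big(1-\frac{\xi_i}2\Big)\frac{1-\cos l\xi_i}{\xi_i}.\end{aligned} \tag{3.4}$$

Put $c_j=\gamma\varphi(\tau_j)-Q_j$ and, for $1\le j,k\le r$,

$$H_{kj}=P_k\cdot a_j+b_j\cdot X_k+c_j-\alpha^2(\tau_k-\tau_j)^2.$$

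Since $Q$ is a quadratic form,

$$H_{kj}=Q_k+\gamma\varphi(\tau_j)-Q(X_k-X_j,P_k-P_j)-\alpha^2h^2l^2.$$

By (3.1), (3.4) and $|\varphi(\tau_j)-\varphi(\tau_k)|\le hl$, there is a $\mu\in(0,1]$ such that

$$H_{kj}\le H_{kk}-\mu\quad\text{for }j\ne k. \tag{3.5}$$

We can now define the problem. The state is $x=(X,\theta,y,w)\in\mathbb R^m\times\mathbb R^3$. The set $\Omega$ is a single point, and $Z$ is the simplex of probability vectors $z=(z^1,\dots,z^r)$. Let $f=(0,\alpha,0,0)$ and $F(x,z)=\sum_jz^jF_j(x)$, where

$$F_j(x)=\big(a_j,\ 0,\ b_j\cdot X+c_j-(\theta-\alpha\tau_j)^2,\ (\theta-\alpha\tau_j)^2\big). \tag{3.6}$$

The jump sets are convex polytopes.

**Problem ($\mathcal P$).** Minimize $-y(T_1)$ subject to (1.1)–(1.2), $x(0)=(X_1,0,0,-\varepsilon)$ and $w(T_1)\le0$, where $\varepsilon=\alpha^2h^2\mu/16$.

**Theorem 2.** *Problem $(\mathcal P)$ has exactly one optimal solution. Its multipliers in Theorem 1 are unique up to a positive factor, and $\lambda_0\ne0$. With $\lambda_0=-1$, Assumption 1 holds with $L=100$, and*

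$$|M_k-\bar Q-\gamma\varphi(\tau_k)|\le\frac h2,\qquad k=1,\dots,r, \tag{3.7}$$

$$A^2+B^2\le\sum_i\sigma_i^2\Big(1+\frac{\xi_i}2\Big)+\alpha^2+(\bar Q+h+\gamma)^2. \tag{3.8}$$

*For at least one of the choices $\varphi(t)=\pm t$ we have $D\ge\gamma(1-h)$.*

*Proof.* Let the reference process be the one in which $z_k$ is the $k$th vertex of $Z$. By (3.2) it has $X(\tau_k)=X_k$. It also has $w\equiv-\varepsilon$, so it is admissible.

Consider any admissible process, with parameters $z_k$ and state $(\tilde X,\theta,\tilde y,\tilde w)$. Put

$$\Sigma=h\sum_k(1-z_k^k),\qquad \delta a_k=\sum_jz_k^ja_j-a_k,\qquad \delta b_k=\sum_jz_k^jb_j-b_k,\qquad \delta X_k=\tilde X(\tau_k)-X_k.$$

Since $\theta(\tau_k)=\alpha\tau_k$, we have $0\ge\tilde w(T_1)\ge-\varepsilon+\alpha^2h^2\Sigma$. Thus $\Sigma\le\mu/16$. Further,

$$|\delta a_k|,\ |\delta b_k|\le2\sqrt2\,(1-z_k^k),\qquad |\delta X_k|\le2\sqrt2\,\Sigma.$$

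Summation by parts, using (3.2) and $\delta X_1=0$, gives $\sum_kb_k\cdot\delta X_k=\sum_kP_k\cdot\delta a_k$. Therefore

$$\tilde y(T_1)-y(T_1)=h\sum_{k,j}z_k^j(H_{kj}-H_{kk})+h\sum_k\delta b_k\cdot\delta X_k\le-\mu\Sigma+8\Sigma^2\le-\frac\mu2\Sigma.$$

Hence the reference process is the only optimal one.

The terminal constraint is inactive, so its multiplier vanishes and $\eta(T_1)=(0,0,-\lambda_0,0)$. Equations (2.1) determine $\eta$ backwards from this value, and $\eta(0)$ determines the multipliers of the initial conditions. All multipliers are therefore proportional to $\lambda_0$, which cannot be zero.

With $\lambda_0=-1$, (2.1) and (3.2) give $\eta(\tau_k^+)=(P_k,0,1,0)$. Thus $\eta f=0$ and $\eta(\tau_k^+)F_j(x(\tau_k))=H_{kj}$. By (3.5),

$$M_k=H_{kk}=Q_k+\gamma\varphi(\tau_k),$$

and (3.7) follows from (3.3). If $\varphi(t)=\pm t$, then $M_r-M_1=Q_r-Q_1\pm\gamma(1-h)$. This gives the last assertion.

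On $(\tau_{k-1},\tau_k)$ the functions of Section 2 are $a=(a_k,\alpha,b_k\cdot X_k+c_k,0)$ and $b=(b_k,0,0,0)$. Since $0\le b_k\cdot X_k\le2Q_k$, we have $|b_k\cdot X_k+c_k|\le Q_k+\gamma$, and (3.8) follows from (3.3).

Finally, $\nu_i\ge\frac{23}{24}$ implies that $|X_k|$, $|P_k|$ and $Q_k$ are at most $\frac32$. Hence $|x(t)|\le4$ and $|\eta(t)|\le2$. By (3.6), Assumption 1 holds with $U=\{|x|\le5\}$ and $L=100$. ∎

## 4 The drift in arbitrary dimension

**Theorem 3.** *(a) If $r\ge16$, every extremal that satisfies Assumption 1 has*

$$D\le\frac{\pi AB}{\log r}+C\,\frac{\log\log r}{(\log r)^2}.$$

*(b) For each $r\ge40$ there is a problem $(\mathcal P)$, in a dimension depending on $r$, whose optimal solution and normalized multiplier satisfy Assumption 1 with $L=100$ and, as $r\to\infty$,*

$$AB\le1+o(1),\qquad D\ge\frac{\pi-o(1)}{\log r}.$$

Both parts rest on the classical formula

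$$\int_0^\infty\frac{1-\cos l\xi}{\xi^2}\,d\xi=\frac\pi2|l|. \tag{4.1}$$

In (a) it enters as in the $L^2$ estimate for the Hilbert transform. In (b) it is used as in the construction of helices in Hilbert space [8].

*Proof.* (a) Fix $0\le t_1<t_2\le1$ and let $\Gamma=E(t_2)-E(t_1)$. Outside $[t_1,t_2]$ we redefine $a$ and $b$ to be zero, and we continue $\zeta$ and $E$ to $\mathbb R$ by their values at the nearest endpoint. For $0<|l|\le1$,

$$l\,\Gamma=\int_{\mathbb R}\big(E(s+l)-E(s)\big)\,ds.$$

The part of the integral with $s\notin[t_1,t_2]$ is at most $Cl^2$ in absolute value. For $s\in[t_1,t_2]$ we apply (2.4), with $t$ the point of $[t_1,t_2]$ nearest to $s+l$. This gives

$$l\,\Gamma\ge\Psi(l)-C(h+l^2),\qquad \Psi(l)=\int_{\mathbb R}v(s)\cdot\big(\zeta(s+l)-\zeta(s)\big)\,ds. \tag{4.2}$$

By Plancherel's formula for the unitary Fourier transform,

$$\Psi(l)=\int_0^l\!\!\int_{\mathbb R}\big[b(s)\cdot a(s+t)-a(s)\cdot b(s+t)\big]\,ds\,dt=2i\int_{\mathbb R}\hat a(\xi)\cdot\overline{\hat b(\xi)}\,\frac{1-\cos l\xi}\xi\,d\xi.$$

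Thus $\Psi$ is even. By (4.1), with the roles of $l$ and $\xi$ exchanged,

$$\int_0^\infty\frac{|\Psi(l)|}{l^2}\,dl\le\pi\int_{\mathbb R}|\hat a|\,|\hat b|\,d\xi\le\pi AB.$$

Using (4.2) for both $l$ and $-l$, we get

$$l\,|\Gamma|\le|\Psi(l)|+C(h+l^2),\qquad 0<l\le1.$$

Put $\Lambda=\log r$, divide by $l^2$ and integrate over $h\Lambda\le l\le1/\Lambda$. The result is

$$(\Lambda-2\log\Lambda)\,|\Gamma|\le\pi AB+C/\Lambda.$$

Here $\Lambda-2\log\Lambda\ge\Lambda/4$ and $\log\Lambda\ge1$. By Lemma 1, $AB\le C$ and $|E(\tau_k)-M_k|\le Ch$. This proves (a).

(b) Let $\omega(\xi)=\beta(\xi^{-1}+33)$ on $[h,1]$, with $\beta$ determined by

$$\int_h^1\Big(1+\frac\xi2\Big)\omega(\xi)\,d\xi=2.$$

Then $\beta=2/(\log r+O(1))$. On $[h,1]$ we have $(1-\frac\xi2)\,\omega(\xi)/\xi\ge\beta(\xi^{-2}+16)$.

Let $l\in\{1,\dots,r\}$. The parts of (4.1) over $[0,h]$ and $[1,\infty)$ are at most $hl^2/2$ and $2$, respectively, so

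$$\int_h^1\frac{1-\cos l\xi}{\xi^2}\,d\xi\ge\frac{\pi l}2-\frac{hl^2}2-2.$$

Since $r\ge40$, we also have

$$\int_h^1(1-\cos l\xi)\,d\xi\ge1-h-\frac{\sin l}l\ge1-h-\sin1>\frac18.$$

Consequently

$$\int_h^1\omega(\xi)\Big(1-\frac\xi2\Big)\frac{1-\cos l\xi}\xi\,d\xi+\frac\beta2hl^2>\frac{\pi\beta}2\,l. \tag{4.3}$$

Take $\alpha^2=\beta/2$ and $\gamma=\pi\beta/2$; both are less than 1. Replace $\omega(\xi)\,d\xi$ by a Riemann sum, with masses $\sigma_i^2$ at points $\xi_i\in[h,1]$. The inequalities (4.3) are strict and finite in number, and $\int_h^1\omega<2$. A sufficiently fine sum therefore satisfies (3.1) and $\sum\sigma_i^2\le2$, as well as

$$\sum_i\sigma_i^2\Big(1+\frac{\xi_i}2\Big)\le2+h,\qquad \bar Q\le h\int_h^1\frac{\omega(\xi)}\xi\,d\xi\le\beta(1+33h\log r).$$

By Theorem 2, $2AB\le A^2+B^2\le2+o(1)$, and with the proper sign of $\varphi$,

$$D\ge\gamma(1-h)=\frac{\pi-o(1)}{\log r}.\qquad∎$$

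**Remark.** By (3.7) the drift can have any Lipschitz shape. For every 1-Lipschitz $\varphi$ with $\varphi(0)=0$, the same construction gives $(M_k-\bar Q)\log r-\pi\varphi(\tau_k)\to0$ uniformly in $k$.

## 5 The drift in fixed dimension

### 5.1 A lower bound

**Theorem 4.** *(a) For every $n\ge4$ and $r\ge2$ there is a problem $(\mathcal P)$ in $\mathbb R^n$ whose optimal solution and normalized multiplier satisfy*

$$D\ge\frac1{6n}\,r^{-1/(n-2)}.$$

*(b) For every $n\ge5$ there are data $f,F,\Omega,Z$ in $\mathbb R^n$ with convex jump sets, a linear cost and a linear terminal inequality, all independent of $r$, with the following property. For infinitely many $r$ there is an initial state for which the optimal solution and its multipliers with $\lambda_0=-1$ are unique, Assumption 1 holds with an absolute constant $L$, and*

$$D\ge\frac1{6n}\,r^{-1/(n-3)}.$$

*Proof.* (a) Let $m=n-3$ and $R=r^{1/(m+1)}$, and take

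$$\xi_i=R^{-i},\qquad\sigma_i^2=\frac2m,\qquad\alpha=1,\qquad\gamma=\frac1{3mR}.$$

If $1\le l\le R^m$, there is an $i$ with $1/R\le l\xi_i\le1$. Since $1-\cos t>t^2/3$ on $(0,1]$, the $i$th term of (3.1) alone exceeds $l^2\xi_i/(3m)\ge\gamma l$. If $l>R^m$, then $hl^2>l/R\ge\gamma l$. Thus (3.1) holds, and Theorem 2 gives $D\ge\gamma/2$.

(b) Let $m=n-4$. We combine the problems just constructed for $R=4,4^2,\dots$ and $r=R^{m+1}$. In these problems $1/\nu_i\le\frac{24}{23R}$, so $|X_k|$, $|P_k|$, $|c_k|$ and $|H_{kk}|$ are bounded by an absolute constant times $1/R$.

Add a state variable $s$ that never changes, and put $s_r=R^{-1/2}$. In the field $F_j$ belonging to $r$, replace both occurrences of $(\theta-j/r)^2$ by

$$(\theta-j/r)^2+C_1(s-s_r)^2.$$

Let $Z$ consist of the finitely supported probability vectors on the set of all pairs $(r,j)$, and let $F(x,z)$ be the corresponding convex combination of these fields. When there are $r$ jumps, we start with $s=s_r$.

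If $r'\ne r$, then

$$(s_r-s_{r'})^2\ge\tfrac14\max(1/R,1/R').$$

Hence, if the absolute constant $C_1$ is large enough, every field $F'$ belonging to $r'$ satisfies $\eta(\tau_k^+)F'(x(\tau_k))\le H_{kk}-1/R$ along the reference process, and its $w$-component is at least $h^2$. On the fields belonging to $r$, the added term and its gradient vanish at $s=s_r$. The proof of Theorem 2 now applies with $\mu$ replaced by $\min(\mu,1/R)$ and with a larger absolute constant $L$. It gives the same values $M_k$. ∎

### 5.2 An upper bound

Let $d=2n$, and consider an extremal that satisfies Assumption 1. After dividing $\zeta$ and $v$ by a constant $C$, and $E$ by $C^2$, we may assume that $|v|\le1$, that $\zeta$ and $E$ are 1-Lipschitz, and that (2.4) holds with $C=1$.

We need two facts about a convex body $K\subset\mathbb R^d$ and a nonzero linear functional $\ell$ whose range on $K$ has length $W$.

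First, every section $\{\ell=\text{const}\}$ of $K$ is the base of two cones in $K$ with vertices where $\ell$ is largest and smallest. This bounds the area of the section and gives, for every interval $J$,

$$\operatorname{vol}\{p\in K:\ell(p)\in J\}\le d\,\frac{|J|}W\operatorname{vol}K. \tag{5.1}$$

Second, the centroid $c$ of $K$ satisfies Minkowski's inequality $\max_K\ell-\ell(c)\ge W/(d+1)$; see [2]. The subset $K^*=c+\frac d{d+1}(K-c)$ of $K$ therefore satisfies

$$\operatorname{vol}K^*\ge\tfrac13\operatorname{vol}K,\qquad\max_{K^*}\ell\le\max_K\ell-\frac W{(d+1)^2}. \tag{5.2}$$

Let $\kappa\ge d$ be an integer, $\delta=\kappa^{-2}$ and $N=22(d+1)^3$. For $I=[s,t]\subseteq[0,1]$, let $K(I)$ be the closed $\delta$-neighbourhood of $\operatorname{co}v(I)$, and let

$$\rho(I)=\frac{|E(t)-E(s)|}{t-s}.$$

**Lemma 2.** *Suppose that $\kappa^3h\le|I|\le\delta$ and $\rho(I)>N/\kappa$. Divide $I$ into $\kappa^3$ closed blocks of equal length. Then one of the blocks, $I'$, satisfies*

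$$\operatorname{vol}K(I')<\frac1\kappa\operatorname{vol}K(I),\qquad\rho(I')\ge\rho(I)-\frac N\kappa.$$

*Proof.* The blocks have length $T=|I|/\kappa^3\ge h$. Call a block $I'$ *large* if $\operatorname{vol}K(I')\ge\operatorname{vol}K(I)/\kappa$.

Let $I'$ be large, and let $I''$ be $I'$ or a later block such that $K(I')^*$ and $K(I'')$ have a common point $p_0$. Let $s$ be the left endpoint of $I'$ and $t$ the right endpoint of $I''$. Put

$$\ell(p)=p\cdot(\zeta(t)-\zeta(s)),\qquad\Gamma=E(t)-E(s),\qquad\varepsilon=3T+2\delta(t-s).$$

We claim that

$$|\Gamma|\le2(d+1)^3\kappa\,\varepsilon. \tag{5.3}$$

For $s'\in I'$, inequality (2.4) for the pair $(s',t)$ gives $\ell(v(s'))\le\Gamma+2T+h+(t-s)^2$. Since $h\le T$ and $t-s\le\delta$, it follows that $\ell\le\Gamma+\varepsilon$ on $K(I')$. In the same way the pairs $(t',s)$ with $t'\in I''$ give $\ell\ge\Gamma-\varepsilon$ on $K(I'')$. Thus $|\ell(p_0)-\Gamma|\le\varepsilon$, which proves (5.3) if $\ell=0$.

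Otherwise, let $W'$ and $W$ be the lengths of the ranges of $\ell$ on $K(I')$ and $K(I)$. From (5.2) and $p_0\in K(I')^*$ we get $W'\le2(d+1)^2\varepsilon$. Since $I'$ is large, (5.1) gives $W\le d\kappa W'$. The mean value $\bar v$ of $v$ over $[s,t]$ belongs to $K(I)$, and

$$\ell(\bar v)=(t-s)\,\bar v\cdot S\bar v=0.$$

Hence $|\ell(p_0)|\le W$ and $|\Gamma|\le W+\varepsilon$. This proves (5.3).

Now let $I_1'$ be the first large block, if there is one, and let $I_1''$ be the last block for which $K(I_1'')$ meets $K(I_1')^*$. Let $I_2'$ be the first large block after $I_1''$, and continue as long as possible. The sets $K(I_i')^*$ are disjoint subsets of $K(I)$, so by (5.2) there are at most $3\kappa$ of them. By (5.3), the absolute increments of $E$ over the stretches from $I_i'$ to $I_i''$ add up to at most

$$2(d+1)^3\kappa\,(9\kappa T+2\delta|I|)=\frac N\kappa|I|.$$

The blocks outside these stretches are not large. Their total length is at most $|I|$, and the absolute increments of $E$ over them add up to at least $(\rho(I)-N/\kappa)|I|>0$. One of them therefore has the required properties. ∎

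**Theorem 5.** *Every extremal in $\mathbb R^n$ that satisfies Assumption 1 has*

$$D\le Cn^4\,r^{-1/(12n+5)}.$$

*Proof.* Let $\kappa=\lfloor r^{1/(6d+5)}\rfloor$. If $\kappa<d$, the assertion follows from $D\le C$. Assume therefore that $\kappa\ge d$.

Suppose that some interval $I$ of length $\delta$ has $\rho(I)>(2d+1)N/\kappa$. Since $\delta\kappa^{-6d}\ge\kappa^3h$, Lemma 2 can be applied $2d+1$ times in succession. The volume of $K$ then decreases by a factor greater than $\kappa^{2d+1}$. But each of these sets contains a ball of radius $\delta$ and lies in a ball of radius $1+\delta$, and

$$\Big(\frac{1+\delta}\delta\Big)^d=\kappa^{2d}(1+\kappa^{-2})^d<2\kappa^{2d}\le\kappa^{2d+1}.$$

This is a contradiction. It follows that the oscillation of $E$ on $[0,1]$ is at most $(2d+1)N/\kappa+\delta$. Undoing the normalization and using $|E(\tau_k)-M_k|\le Ch$, we obtain the theorem. ∎

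**Remark.** By Theorem 4(a), a drift of order $1/\log r$ occurs already in dimension $\lceil\log r\rceil+2$. By Theorem 5 it requires a dimension at least of order $\log r/\log\log r$.

## 6 A problem with free right endpoint

The proof of Theorem 2 shows that the reference process is a strict local minimum even if the constraint $w(T_1)\le0$ is removed. A global minimum of such a problem behaves much better, as an elementary exchange argument shows.

**Theorem 6.** *Suppose that the only constraint is a prescribed value of $x(0)$, and that the cost is $g_0(x(T_1))$, with $\nabla g_0$ $L$-Lipschitz on $U$. If a globally optimal solution, with $\lambda_0=-1$, satisfies Assumption 1, then $D\le C/r$.*

*Proof.* Since $D\le C$, we may assume that $r$ exceeds any given constant depending on $L$. Write $x_i=x(\tau_i^+)$ and $\eta_i=\eta(\tau_i^+)$ for $0\le i\le r$, and let $x_{r+1},\eta_{r+1}$ be the values at $T_1$.

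Let $\Phi_i$ be the transition map of the $i$th period under the optimal controls, so that $\Phi_i(x_{i-1})=x_i$. Within distance $\frac12$ of $x_{i-1}$, the map $\Phi_i-\mathrm{id}$, its derivative and the Lipschitz constant of its derivative are bounded by $Ch$. By (2.1)–(2.3),

$$\eta_{i-1}=\eta_i\Phi_i'(x_{i-1})\quad(i\le r+1),\qquad\eta_i(x_i-x_{i-1})=hM_i+O(h^2)\quad(i\le r).$$

Take $j\ne k$ in $\{1,\dots,r\}$. Since the system is autonomous, we get an admissible process by omitting period $j$ and running period $k$ twice. This replaces $\Phi_j$ by the identity and $\Phi_k$ by $\Phi_k\circ\Phi_k$. The resulting states satisfy $|\tilde x_i-x_i|\le Ch$ by Gronwall's inequality.

The quantity $\eta_i(\tilde x_i-x_i)$ vanishes for $i=0$. It changes by $-hM_j+O(h^2)$ at step $j$, by $hM_k+O(h^2)$ at step $k$, and by $O(h^3)$ at every other step. Since $\eta_{r+1}=-\nabla g_0(x_{r+1})$, optimality gives

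$$0\le g_0(\tilde x_{r+1})-g_0(x_{r+1})=h(M_j-M_k)+O(h^2).$$

Thus $M_k-M_j\le Ch$ for all $j$ and $k$. ∎
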